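\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\cl}[1]{\overline{#1}}
\DeclareMathOperator{\dist}{dist}

\title{Ternary and $K$-ary Tests Without Compactness:\\
Attainable Error Tables and Completeness of Two-Stage Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which error guarantees a consistent test among several composite hypotheses can have. Motivated by partially-identifiable causal queries, Bhadane, Mooij, Boeken and Zoeter answered this for three hypotheses whose union is compact and for errors controlled in whole columns of the error table. They left both restrictions open, and we remove both. For any finite number of hypotheses on any measurable space, we give necessary and sufficient topological conditions for every table of asymptotic error bounds, with or without randomization. The conditions include an obstruction that is absent under compactness and that comparisons of two hypotheses cannot detect. We then determine when combining binary tests is complete. Of the $64$ sets of ternary errors, the two-stage constructions of Bhadane et al.\ are complete for exactly $32$, and arbitrary combinations of the same binary tests for exactly $62$. Two stages suffice for all $64$ once a binary test may be asked for uniform control on selected subsets of the model. We apply the results to the instrumental variable inequalities and to treatment efficacy comparison.
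\end{abstract}

\section{Introduction}

Observational data determine a binary causal query at some distributions and leave it open at others. A test of the query therefore has three possible verdicts, one of which is ``unidentifiable'', and it can be wrong in six ways. Usually only some of these errors can be made small uniformly over the model. One would like to know which ones, and whether a suitable test can be assembled from binary tests.

\citet[Theorem 11]{BMBZ} prove the following. Suppose that the union $W$ of the three hypotheses is compact in the topology of setwise convergence, and select some of the hypotheses. A consistent test that controls all errors under the selected hypotheses exists if and only if these are weakly closed and the others are $F_\sigma$. Two binary tests applied in succession then suffice. This covers $8$ of the $64$ sets of errors, and compactness typically fails once one imposes positivity or allows continuous outcomes. The authors leave the other sets of errors and the relaxation of compactness as open problems.

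In this work we solve both problems, for $K\ge2$ arbitrary hypotheses and i.i.d.\ data. Theorem~\ref{thm:main} characterizes the existence of a consistent test under any finite family of convex constraints on the law of its verdict. Theorem~\ref{thm:region} deduces the exact set of attainable tables $(\alpha_{ij})$, where $\alpha_{ij}$ is an asymptotic bound on the worst-case probability of verdict $i$ under hypothesis $j$. Certain entries must equal $1$. For randomized tests the only other constraints are
\[
\sum_i\min_{j\in J}\alpha_{ij}\ge1\qquad(\alpha_{jj}=1),
\]
one for each set $J$ of hypotheses whose closures, in a suitable compactification, have a common point. Theorem~\ref{thm:complete} extends the three-way equivalence of \citet{BMBZ} to all sets of errors and all models, using a refinement of their two-stage tests. Theorem~\ref{thm:standard} determines, for every $K$, exactly when this refinement can be dispensed with.

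The new constraints occur in ordinary causal problems. In the treatment efficacy example of \citet{BMBZ} with positivity imposed, there are three errors such that any two can be driven to zero uniformly, while the best common bound on all three is $1/3$.

\subsection{Related Work}

Uniformly consistent binary tests were studied by \citet{Berger}, \citet{Kraft} and \citet{HW}. \citet{LS} characterized consistent estimability through the uniform structure generated by the probabilities of finite-sample events. The compactification that we use is the completion of their structure. \citet{DP} introduced the $F_\sigma$ criterion. \citet[Theorems 3.1--3.3]{Ermakov} reduced pointwise consistency to uniform consistency on increasing subsets, and we use the diagonal argument of these two papers. For two hypotheses and vanishing errors, our criterion is a reformulation of this classical theory, and we claim no novelty for that case.

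Several recent binary results need no compactness. \citet{BSGM}, building on \citet{GK}, obtain criteria in the weak topology for tests that have open decision regions and may suspend judgement. \citet{LRR} characterize nontrivial fixed-sample tests using finitely additive measures, and \citet{Ramdas} characterizes sequential tests of power one. Section~\ref{sec:region} shows that binary criteria, applied to the hypotheses and their unions, cannot decide the ternary problem. The missing condition expresses that some hypothesis can always be ruled out. An analogous task is known in quantum information as state exclusion \citep{BJOP}.

Building multiple decision procedures from binary tests goes back at least to \citet{Lehmann}. \citet{GJN} assemble tests of selected pairs of convex hypotheses, and the elimination step in Theorem~\ref{thm:standard} is of this kind. Trees of binary classifiers are known as nested dichotomies \citep{FK}, and condition (D1) below defines the directed cographs \citep{CP}. Our contribution is the joint criterion for arbitrary error bounds, together with the exact range of completeness of such constructions.

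\section{Partial Identification: Need for Cell-Wise Error Control}\label{sec:setup}

Let $H^0$ and $H^1$ be the sets of observational distributions of the causal models in which a binary query equals $0$ and $1$, respectively. As in \citet{BMBZ}, put $R_0=H^0\setminus H^1$, $R_1=H^1\setminus H^0$ and $R_2=H^0\cap H^1$. Verdict $i$ under a distribution in $R_j$, for $i\ne j$, is an \emph{$(i,j)$-error}. It occupies row $i$ and column $j$ of the error table, and we sometimes write $ij$ for this cell.

Natural demands on a causal test are not unions of columns. Avoiding the opposite of the true conclusion means controlling $\{01,10\}$. Making every definite conclusion trustworthy means controlling the two rows $\{01,02,10,12\}$. More than three hypotheses also arise: a query with $m$ values has up to $2^m-1$ possible identified sets.

From now on, $R_i$ for $i\in[K]=\{0,\dots,K-1\}$ are arbitrary pairwise disjoint sets of distributions, and $W$ is their union. We write $R_J=\bigcup_{j\in J}R_j$.

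\section{Preliminaries}\label{sec:prelim}

Let $\cX$ be a measurable space and $\PX$ the set of its probability measures. Identify $P\in\PX$ with the point $(P^m(B))_{m,B}$ of a product of copies of $[0,1]$, where $m\ge1$ and $B$ ranges over the measurable subsets of $\cX^m$. Let $\Omega$ be the closure of $\PX$ in this product. It is a compact Hausdorff space. \emph{Closures and $F_\sigma$ sets refer to $\Omega$ unless we say otherwise.}

We write $\mu(B)$ for the coordinates of $\mu\in\Omega$, and call $\mu$ \emph{degenerate} if they all lie in $\{0,1\}$. A bounded measurable $f$ on $\cX^m$ is a uniform limit of simple functions. Hence $P\mapsto\int f\,dP^m$ extends to a continuous function $\mu\mapsto\mu(f)$ on $\Omega$.

The next two propositions translate closures in $\Omega$ into familiar terms. The first is essentially due to \citet{LS}, and the second follows the separation argument of Le Cam in \citet{Kraft}. Both are proved in Appendix~\ref{app}.

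\begin{proposition}\label{prop:weak}
Let $\cX$ be a separable metric space and let $V\subseteq\PX$ be setwise compact. Then $V$ is closed in $\Omega$, and the topology it inherits is the weak topology. In particular, if $\cX$ is finite, then $\Omega$ is the probability simplex and its degenerate points are the point masses.
\end{proposition}

\begin{proposition}\label{prop:mix}
Let $H_1,\dots,H_r\subseteq\PX$ be dominated by a $\sigma$-finite measure. Then $\bigcap_s\cl{H_s}\neq\emptyset$ if and only if, for all $n$ and $\varepsilon>0$, there are $M_s\in\operatorname{conv}\{P^n:P\in H_s\}$ whose pairwise total variation distances are less than $\varepsilon$.
\end{proposition}

Although $P$ cannot in general be estimated uniformly, it can be located uniformly within any open cover of $\Omega$.

\begin{lemma}\label{lem:locate}
For each $\mu\in\Omega$, let $O_\mu$ be an open neighbourhood of $\mu$. There are a finite set $\Omega_0\subseteq\Omega$, measurable maps $\hat\mu_n:\cX^n\to\Omega_0$ and constants $a,c>0$ such that
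\[
P^n\bigl(P\notin O_{\hat\mu_n}\bigr)\le ae^{-cn}\qquad\text{for all }P\in\PX\text{ and }n\ge1.
\]
\end{lemma}

\begin{proof}
For each $\mu$, choose a finite set of events $\mathcal B_\mu$ and $\delta_\mu>0$ such that $O_\mu$ contains every $\nu$ with
$d_\mu(\nu):=\max_{B\in\mathcal B_\mu}|\nu(B)-\mu(B)|<3\delta_\mu$.
By compactness, finitely many of the sets $\{d_\mu<\delta_\mu\}$ cover $\Omega$. Let $\Omega_0$ index them, and put $\delta=\min_{\mu\in\Omega_0}\delta_\mu$.

For each of the finitely many events $B$ involved, say $B\subseteq\cX^m$, let $\hat p(B)$ be its frequency among $\lfloor n/m\rfloor$ disjoint blocks of the sample. By Hoeffding's inequality, all these estimates have error less than $\delta$ except with probability at most $ae^{-cn}$, where $a,c$ do not depend on $P$. Small $n$ are covered by increasing $a$.

Order $\Omega_0$, and let $\hat\mu_n$ be the first $\mu$ with $d_\mu(\hat p)<2\delta_\mu$, or a fixed element if there is none. If all errors are less than $\delta$, such a $\mu$ exists by the covering property, and every such $\mu$ satisfies $d_\mu(P)<3\delta_\mu$.
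\end{proof}

\section{Ternary and $K$-ary Testing}

A \emph{test} is a sequence of measurable maps $\phi_n:\cX^n\to[K]$. A \emph{randomized test} may also use an independent uniform random variable. Let $\Delta$ be the simplex of distributions on $[K]$, with vertices $e_i$ and the total variation distance. Let $\pi_n(P)\in\Delta$ be the law of $\phi_n$ under i.i.d.\ sampling from $P$. The test is \emph{consistent} if $\pi_n(P)\to e_i$ for all $i$ and all $P\in R_i$.

\subsection{Testability}

\begin{definition}[Guarantee]
A guarantee is a pair $(H,C)$, where $H\subseteq\PX$ and $C\subseteq\Delta$ is nonempty, closed and convex. A test meets it if $\sup_{P\in H}\dist(\pi_n(P),C)\to0$, with $\sup\emptyset=0$.
\end{definition}

For example, $(R_j,\{q:q_i\le\alpha\})$ says that the $(i,j)$-error has asymptotic level $\alpha$. Bounds on sums of errors, bounds on expected losses, and power requirements outside an indifference zone are also guarantees.

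Fix finitely many guarantees $(H_s,C_s)$. For $\mu\in\Omega$ put
\[
C(\mu)=\bigcap_{s:\ \mu\in\cl{H_s}}C_s,
\]
where an intersection of no sets is $\Delta$. The relevant conditions are the following.
\begin{itemize}
\item[(T1)] There are pairwise disjoint $F_\sigma$ sets $F_i\supseteq R_i$ such that $e_i\in C(\mu)$ for all $i$ and $\mu\in F_i$.
\item[(T2)] $C(\mu)\neq\emptyset$ for every $\mu\in\Omega$.
\item[(T3)] $C(\mu)$ contains a vertex of $\Delta$ for every degenerate $\mu$.
\end{itemize}

\begin{lemma}\label{lem:nec}
If a consistent randomized test meets all the guarantees, then (T1) and (T2) hold. If the test is not randomized, (T3) holds as well.
\end{lemma}

\begin{proof}
Each coordinate of $\pi_n(P)$ is the $P^n$-integral of a bounded measurable function, so $\pi_n$ extends to a continuous map $\Omega\to\Delta$. By continuity,
\begin{equation}\label{eq:limit}
\dist(\pi_n(\mu),C_s)\to0\qquad\text{whenever }\mu\in\cl{H_s}.
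\end{equation}
Thus every limit point of $(\pi_n(\mu))_n$ lies in $C(\mu)$, which gives (T2). If the test is not randomized, then $\pi_n(\mu)_i=\mu(\{\phi_n=i\})$. For degenerate $\mu$, all $\pi_n(\mu)$ and their limit points are then vertices, which gives (T3).

There are finitely many guarantees, so we can choose $\eta\in(0,1/2)$ with $\dist(e_i,C_s)>\eta$ whenever $e_i\notin C_s$. Define
\[
F_i=\bigcup_m\bigcap_{n\ge m}\{\mu:\pi_n(\mu)_i\ge1-\eta\}.
\]
These sets are $F_\sigma$. They are disjoint because $\eta<1/2$, and $R_i\subseteq F_i$ by consistency. If $\mu\in F_i\cap\cl{H_s}$, then $\pi_n(\mu)$ is eventually within $\eta$ of $e_i$. By \eqref{eq:limit}, $\dist(e_i,C_s)\le\eta$, so $e_i\in C_s$. This gives (T1).
\end{proof}

\begin{lemma}\label{lem:suff}
Assume (T1) and (T2), and let $r_n\to\infty$ with $r_n/n\to0$. There is a randomized test such that
\begin{align}
\sup_{P\in H_s}\dist(\pi_n(P),C_s)&\le e^{-r_n}&&\text{for all $s$ and all large $n$},\label{eq:unif}\\
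1-\pi_n(P)_i&\le e^{-r_n}&&\text{for all $i$, all $P\in R_i$ and all $n\ge n_0(P)$}.\label{eq:point}
\end{align}
If (T3) also holds, the test can be taken non-randomized.
\end{lemma}

\begin{proof}
Write $F_i$ as an increasing union of closed sets $F_{i,m}$. We first fix $m$ and construct a test that meets the given guarantees, and also the guarantees $(F_{i,m}\cap\PX,\{e_i\})$, at an exponential rate.

\emph{Local choices.} For each $\mu$, choose $q_\mu\in C(\mu)$, with $q_\mu=e_i$ if $\mu\in F_{i,m}$. This is possible by (T1) and (T2). Under (T3), we also take $q_\mu$ to be a vertex whenever $\mu$ is degenerate. Let $O_\mu$ be an open neighbourhood of $\mu$ that misses each of the finitely many closed sets $\cl{H_s}$, $F_{i,m}$ that does not contain $\mu$. For each guarantee $(H,C)$ in the enlarged list we then have
\begin{equation}\label{eq:local}
H\cap O_\mu\ne\emptyset\quad\Longrightarrow\quad q_\mu\in C.
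\end{equation}

\emph{The randomized test.} Apply Lemma~\ref{lem:locate} to the first $\lceil n/2\rceil$ observations to obtain $\hat\mu$, and draw the verdict from $q_{\hat\mu}$. For $P\in H$, convexity of $\dist(\cdot,C)$ and \eqref{eq:local} give
\[
\dist(\pi_n(P),C)\le\mathbb E_P\dist(q_{\hat\mu},C)\le P^n(P\notin O_{\hat\mu})\le ae^{-cn/2}.
\]

\emph{Removing the randomization.} Assume (T3). If $q_\mu$ is not a vertex, then $\mu$ is not degenerate. So there are an event $B\subseteq\cX^k$ and $\eta\in(0,1/2)$, depending on $\mu$, with $\eta<\mu(B)<1-\eta$. Before applying Lemma~\ref{lem:locate}, shrink $O_\mu$ so that these inequalities hold throughout $O_\mu$.

When $\hat\mu$ is such a point $\mu$, we simulate the draw by the method of \citet{vN}. Cut the unused observations into $N=\lfloor\lfloor n/2\rfloor/(2k)\rfloor$ pairs of blocks of length $k$. Call a pair discordant if exactly one of its blocks lies in $B$. If $P\in O_\mu$, each pair is discordant with probability at least $2\eta(1-\eta)\ge\eta$. Hence there are at least $b=\lfloor\eta N/2\rfloor$ discordant pairs, except with probability at most $e^{-\eta^2N/2}$. In the exceptional case output $0$.

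Given which pairs are discordant, the indicators that their first blocks lie in $B$ are independent fair bits. A function of the first $b$ of them has a law within $K2^{-b}$ of $q_\mu$, and we output its value. The unused observations are independent of $\hat\mu$, which takes finitely many values. So this replacement adds an exponentially small term to the previous bound, uniformly in $P$.

\emph{Diagonalization.} For each $m$ we now have a test whose distances, for all guarantees in the enlarged list, are at most $a_me^{-c_mn}$ with $c_m>0$. Since $r_n=o(n)$, there are $n_1<n_2<\cdots$ such that $a_me^{-c_mn}\le e^{-r_n}$ for $n\ge n_m$. Use the $m$th test when $n_m\le n<n_{m+1}$. This gives \eqref{eq:unif}. Each $P\in R_i$ lies in $F_{i,m}$ for all large $m$, which gives \eqref{eq:point}.
\end{proof}

\begin{theorem}\label{thm:main}
For any measurable space, any pairwise disjoint hypotheses $R_0,\dots,R_{K-1}$ and any finite family of guarantees, the following are equivalent:
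\begin{enumerate}
\item (T1) and (T2) hold;
\item a consistent randomized test meets all the guarantees;
\item for every $r_n\to\infty$ with $r_n=o(n)$, a randomized test satisfies \eqref{eq:unif} and \eqref{eq:point}.
\end{enumerate}
The same holds for non-randomized tests when (T3) is added to the first statement.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:nec} gives $2\Rightarrow1$, Lemma~\ref{lem:suff} gives $1\Rightarrow3$, and $3\Rightarrow2$ is immediate.
\end{proof}

With $r_n=\sqrt n$, the Borel--Cantelli lemma shows that the test almost surely errs only finitely often. So the criterion for strong consistency is the same.

\begin{corollary}\label{cor:helly}
A consistent test meeting a finite family of guarantees exists if and only if one exists for every subfamily of at most $K$ guarantees. This holds for randomized and for non-randomized tests.
\end{corollary}

\begin{proof}
Suppose that the subfamilies can be met. For each $i$, intersect the sets $F_i$ obtained from the individual guarantees. This gives (T1). Since $\Delta$ has dimension $K-1$, Helly's theorem gives (T2). If (T3) failed at $\mu$, we could choose for each $i$ a guarantee with $\mu\in\cl{H_s}$ and $e_i\notin C_s$. These at most $K$ guarantees would already violate (T3).
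\end{proof}

Condition (T1) can often be checked in the weak topology, without compactness. The proof of the next statement is in Appendix~\ref{app}.

\begin{proposition}\label{prop:T1}
Let $\cX$ be a separable metric space and let all $H_s\subseteq W$. Then (T1) holds if each $R_i$ is weakly $F_\sigma$ relative to $W$ and misses the weak closure of every $H_s$ with $e_i\notin C_s$. The converse is true if weak convergence of sequences within $W$ implies setwise convergence.
\end{proposition}

\subsection{The Attainable Error Tables}\label{sec:region}

Let $\alpha\in[0,1]^{K\times K}$ with $\alpha_{jj}=1$. A test \emph{attains} $\alpha$ if it is consistent and
\[
\limsup_n\sup_{P\in R_j}\pi_n(P)_i\le\alpha_{ij}\qquad\text{for all }i\neq j.
\]
Call a cell $(i,j)$, $i\ne j$, \emph{blocked} if every $F_\sigma$ superset of $R_i$ meets $\cl{R_j}$. This is so, in particular, if $R_i$ itself meets $\cl{R_j}$. Let $D$ be the set of blocked cells. The \emph{nerve} $\cN$ consists of the nonempty $J\subseteq[K]$ with $\bigcap_{j\in J}\cl{R_j}\ne\emptyset$. Let $\cN_0$ consist of those $J$ for which this intersection contains a degenerate point. Taking $\cl{R_i}$ as the superset shows that $(i,j)\in D$ implies $\{i,j\}\in\cN$.

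\begin{theorem}\label{thm:region}
Suppose that a consistent test exists. A randomized test attaining $\alpha$ exists if and only if
\begin{equation}\label{eq:region}
\alpha_{ij}=1\ \text{ for all }(i,j)\in D,\qquad
\sum_{i\in[K]}\min_{j\in J}\alpha_{ij}\ge1\ \text{ for all }J\in\cN.
\end{equation}
A non-randomized one exists if and only if, in addition, $\max_i\min_{j\in J}\alpha_{ij}=1$ for all $J\in\cN_0$.

Conversely, let $\cN$ be any family of nonempty subsets of $[K]$ that contains the singletons and is closed under taking nonempty subsets. Let $D$ be any set of off-diagonal cells $(i,j)$ with $\{i,j\}\in\cN$. Then $D$ and $\cN$ arise from consistently testable sets of Bernoulli distributions.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to the guarantees $(R_j,\{q:q_i\le\alpha_{ij}\})$. Condition (T1) asks for disjoint $F_\sigma$ sets $F_i\supseteq R_i$ with $F_i\cap\cl{R_j}=\emptyset$ whenever $\alpha_{ij}<1$. Consistency supplies disjoint $F_\sigma$ supersets, and finite intersections of $F_\sigma$ sets are $F_\sigma$. So (T1) holds exactly when no cell with $\alpha_{ij}<1$ is blocked.

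If $J=\{j:\mu\in\cl{R_j}\}$ is nonempty, then
\[
C(\mu)=\{q\in\Delta:q_i\le\min_{j\in J}\alpha_{ij}\text{ for all }i\}.
\]
This set is nonempty exactly when the bounds sum to at least $1$. It contains a vertex exactly when one of the bounds equals $1$. Both properties pass to nonempty subsets of $J$. This proves the two criteria.

For the converse, identify Bernoulli distributions with points of $\Omega=[0,1]$. Take disjoint closed intervals in $(0,1)$, one for each $J\in\cN$ and one for each $(i,j)\in D$. In each interval take a strictly decreasing sequence that converges to the midpoint. In the interval of $J$, assign the terms cyclically to the $R_j$ with $j\in J$, and leave the midpoint out of $W$. In the interval of $(i,j)$, assign the terms to $R_j$ and the midpoint to $R_i$.

The $R_i$ are countable, hence $F_\sigma$, so a consistent test exists. For the same reason, $(i,j)$ is blocked exactly when $R_i\cap\cl{R_j}\ne\emptyset$, that is, when $(i,j)\in D$. Distinct closures meet only at midpoints, so the nerve is $\cN$.
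\end{proof}

A \emph{pattern} is a set $E$ of off-diagonal cells. A test \emph{controls} $E$ if $\sup_{P\in R_j}\pi_n(P)_i\to0$ for all $(i,j)\in E$. The pattern is \emph{controllable} if a consistent test controls it.

\begin{corollary}\label{cor:three}
Suppose that a consistent test exists, and let $E\ne\emptyset$. The least common asymptotic bound on the errors in $E$, over consistent randomized tests, is attained and equals $0$, $1/K$ or $1$.
\end{corollary}

\begin{proof}
Put $\alpha_{ij}=t$ on $E$ and $\alpha_{ij}=1$ elsewhere. If $E$ meets $D$, then \eqref{eq:region} forces $t=1$. Otherwise, each sum in \eqref{eq:region} either has a term that equals $1$ for all $t$, or equals $Kt$.
\end{proof}

\citet{BMBZ} define control by asking for a consistent test at each positive level. By Corollary~\ref{cor:three} and Theorem~\ref{thm:region}, this gives the same controllable patterns as our definition.

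Theorem~\ref{thm:region} also shows why binary criteria are not enough. Take $K=3$ and $D=\emptyset$. Let $\cN$ consist of all nonempty sets in one model, and of all nonempty proper subsets in another. Every binary problem between unions of hypotheses has the same attainable errors in both models. Yet the least common bound for $\{01,12,20\}$ is $1/3$ in the first model and $0$ in the second. Likewise, for $D=\emptyset$ and the full nerve on $[K]$, any $K-1$ of the cells $(i,i+1\bmod K)$ can be controlled, but not all $K$. So the number $K$ in Corollary~\ref{cor:helly} is optimal.

\subsection{Controllable Patterns}

For a pattern $E$, let
\[
N_i=\bigcup_{j:\,(i,j)\in E}R_j,\qquad A_j=\{i\in[K]:(i,j)\notin E\}.
\]
Thus $N_i$ is the set on which verdict $i$ is forbidden, and $A_j\ni j$ is the set of verdicts allowed under $R_j$.

\begin{corollary}\label{cor:pattern}
A pattern $E$ is controllable, with or without randomization, if and only if
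\begin{itemize}
\item[(P1)] there are pairwise disjoint $F_\sigma$ sets $F_i\supseteq R_i$ with $F_i\cap\cl{N_i}=\emptyset$, and
\item[(P2)] $\bigcap_{i\in[K]}\cl{N_i}=\emptyset$.
\end{itemize}
If $\cX$ is a separable metric space and $W$ is setwise compact, this holds if and only if each $R_i$ is weakly $F_\sigma$ and $R_i$ misses the weak closure of $R_j$ for all $(i,j)\in E$.
\end{corollary}

\begin{proof}
For the guarantees $(N_i,\{q:q_i=0\})$, the set $C(\mu)$ is the face of $\Delta$ spanned by the $e_i$ with $\mu\notin\cl{N_i}$. So (T1) is (P1), (T2) is (P2), and (T2) implies (T3).

In the compact case we use Proposition~\ref{prop:weak}. If (P1) holds, then $R_i=F_i\cap W$ has the stated properties. Conversely, these properties give (P1) with $F_i=R_i$. A point of $\bigcap_i\cl{N_i}$ would lie in $W$, hence in some $R_i$, which contradicts (P1). So (P2) holds too.
\end{proof}

If $E$ contains all of column $j$, the compact criterion for that column says that $R_j$ is closed. This recovers the conditions of \citet[Theorem 11]{BMBZ}, and explains why (P2) does not appear there.

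\section{Two-Stage Tests and Other Combinations of Binary Tests}

Every ternary test can be written as two binary decisions in a trivial way. Completeness is informative when the properties of the combined test follow from the specifications of its constituents alone, as in the error tables of \citet{BMBZ}. We make this explicit.

\begin{definition}[Task and Design]
A \emph{task} $(V^0,V^1;G^0,G^1)$ consists of four subsets of $W$ with $V^0\cap V^1=\emptyset$. A \emph{solution} is a binary test $\psi$ such that, for $b=0,1$, we have $P^n(\psi_n=b)\to1$ pointwise on $V^b$ and uniformly on $G^b$. The task is \emph{standard} if each $V^b$ is a union of hypotheses and $G^b\in\{\emptyset,V^b\}$.

A \emph{design} is a list of $T$ tasks together with a map $g:\{0,1\}^T\to[K]$. It \emph{certifies} $E$ if all its tasks have solutions and, for every choice of solutions $\psi^1,\dots,\psi^T$ run on the same sample, the test $g(\psi^1,\dots,\psi^T)$ is consistent and controls $E$. A design is standard if all its tasks are.
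\end{definition}

A \emph{tree design} is given by a binary tree whose leaves are the elements of $[K]$. A node whose two subtrees have leaf sets $I^0,I^1$ carries a task with $V^b=R_{I^b}$, and $g$ follows the answers from the root to a leaf. For $K=3$ we call this a \emph{two-stage design}. The standard two-stage designs are the split-null and split-alternative tests of \citet{BMBZ}, together with a choice of which of the four binary error rates are controlled.

Apply Theorem~\ref{thm:main} to the hypotheses $V^0,V^1$ and the guarantees $(G^b,\{e_b\})$. It shows that a task has a solution if and only if
\begin{equation}\label{eq:task}
\cl{G^0}\cap\cl{G^1}=\emptyset,\quad\text{and there are disjoint $F_\sigma$ sets $F^b\supseteq V^b$ with }F^b\cap\cl{G^{1-b}}=\emptyset.
\end{equation}

\subsection{Completeness for Every Pattern}

\begin{lemma}\label{lem:twostage}
If $K=3$ and (P1), (P2) hold, then a two-stage design certifies $E$.
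\end{lemma}

\begin{proof}
After intersecting each $F_l$ with $\cl{R_l}$, we may assume that $F_l\subseteq\cl{R_l}$. We will choose an ordering $i,j,k$ of the verdicts and a set $S\subseteq R_i$, and use the tasks
\[
(R_i,\ R_j\cup R_k;\ S,\ N_i)\qquad\text{and}\qquad(R_j,\ R_k;\ N_k\setminus S,\ N_j\setminus S).
\]
Any solutions give a consistent test that controls $E$. Indeed, the first stage makes verdict $i$ uniformly rare on $N_i$, and verdicts $j,k$ uniformly rare on $S$. The second stage makes $j$ uniformly rare on $N_j\setminus S$, and $k$ on $N_k\setminus S$. By \eqref{eq:task} and (P1), both tasks have solutions provided that
\[
\text{(a) }\cl S\cap\cl{N_i}=\emptyset,\qquad
\text{(b) }\cl S\cap(F_j\cup F_k)=\emptyset,\qquad
\text{(c) }\cl{N_j\setminus S}\cap\cl{N_k\setminus S}=\emptyset.
\]

If some row of $E$ is empty, call its verdict $j$ and take $S=\emptyset$. Then $N_j=\emptyset$, and (a)--(c) hold.

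Now suppose that no row is empty, and take any ordering. Then $N_i$ contains $R_j$ or $R_k$, so (P2) gives
\begin{equation}\label{eq:star}
(j,k),(k,j)\in E\quad\Longrightarrow\quad\cl{R_j}\cap\cl{R_k}=\emptyset.
\end{equation}
We distinguish cases by the number of cells of $E$ in column $i$.

\emph{No cell.} Here $N_j=R_k$ and $N_k=R_j$. Take $S=\emptyset$. Then (c) follows from \eqref{eq:star}.

\emph{Two cells.} Take $S=R_i$. Since $\cl S\subseteq\cl{N_j}\cap\cl{N_k}$, (a) follows from (P2) and (b) from (P1). In (c), either one of the two sets is empty or \eqref{eq:star} applies.

\emph{One cell.} By symmetry, let $(k,i)\in E$ and $(j,i)\notin E$. Then $(j,k)\in E$ and $N_j=R_k$. The compact set $Z=\cl{R_i}\cap\cl{R_k}$ lies in $\cl{N_k}\cap\cl{N_j}$, so it misses $\cl{N_i}$. If $(i,k)\in E$, this forces $Z=\emptyset$, and we put $O=\emptyset$. Otherwise $N_i=R_j$, and normality of $\Omega$ gives an open set $O\supseteq Z$ with $\cl O\cap\cl{R_j}=\emptyset$. In both cases $Z\subseteq O$, and $\cl O$ misses $\cl{N_i}$ and $\cl{R_j}$.

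Take $S=R_i\cap O$, so that (a) holds. We have (b) because $F_j\subseteq\cl{R_j}$ and $F_k$ misses $\cl{N_k}\supseteq\cl S$. For (c), the closure of $R_i\setminus S$ lies in $\cl{R_i}\setminus O$, which misses $\cl{R_k}$. The rest of $N_k\setminus S$ is either empty or equal to $R_j$, and in the latter case \eqref{eq:star} applies.
\end{proof}

\begin{lemma}\label{lem:fallback}
Assume (P1). Suppose that some tasks have solutions, and that a fixed function $\omega$ of their answers controls $E$ for every choice of solutions. Here $\omega$ need not be consistent. Then adding $K+\lceil\log_2K\rceil$ standard tasks gives a design that certifies $E$.
\end{lemma}

\begin{proof}
For each binary digit of the verdict, add the task $(R_{I^0},R_{I^1};\emptyset,\emptyset)$, where $I^b$ is the set of verdicts in which that digit is $b$. For each $i$, add the check $(R_i,N_i;\emptyset,N_i)$. All these tasks satisfy \eqref{eq:task}, with the corresponding unions of the $F_l$ as $F^0,F^1$.

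Output $i$ if the digits spell $i\in[K]$ and check $i$ answers $0$. Otherwise output $\omega$. For a fixed $P\in R_i$, the digits spell $i$ and check $i$ answers $0$ with probability tending to one. Under $N_i$, verdict $i$ requires that check $i$ answers $0$ or that $\omega=i$. Both events are uniformly rare.
\end{proof}

\begin{theorem}\label{thm:complete}
For any measurable space, any pairwise disjoint hypotheses and any pattern $E$, the following are equivalent:
\begin{enumerate}
\item (P1) and (P2) hold;
\item a consistent test controls $E$;
\item a design with at most $2K+\lceil\log_2K\rceil$ tasks certifies $E$.
\end{enumerate}
For $K=3$, the design in the third statement can be taken to be a two-stage design.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:pattern} gives $1\Leftrightarrow2$, and $3\Rightarrow2$ is immediate. Assume 1. By (P2), the open sets $\Omega\setminus\cl{N_i}$ cover the normal space $\Omega$. So there are closed sets $Z_i\subseteq\Omega\setminus\cl{N_i}$ that still cover it. The $K$ tasks $(W\cap Z_i,N_i;W\cap Z_i,N_i)$ satisfy \eqref{eq:task}.

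Let $\omega$ be the least $i$ whose task answers $0$, and let $\omega=0$ if there is none. Suppose that $P\in N_i$, and choose $l$ with $P\in Z_l$. Then $\omega=i$ requires that task $i$ answers $0$ or that task $l$ answers $1$. Both events are uniformly rare, so $\omega$ controls $E$. Lemma~\ref{lem:fallback} gives 3. The last assertion is Lemma~\ref{lem:twostage}.
\end{proof}

\subsection{When Standard Binary Tests Are Complete}

A class of designs is \emph{complete for $E$} if, for all sample spaces and hypotheses for which $E$ is controllable, some design in the class certifies $E$. The design may depend on the hypotheses.

Call $E$ a \emph{Helly pattern} if every pairwise intersecting subfamily of $A_0,\dots,A_{K-1}$ has a common element. Call $E$ \emph{decomposable} if
\begin{itemize}
\item[(D1)] there is a binary tree with leaves $[K]$ such that, at every node, each of $I^0\times I^1$ and $I^1\times I^0$ is contained in $E$ or disjoint from $E$; and
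\item[(D2)] $A_j\cap A_k=\emptyset$ whenever $(j,k)$ and $(k,j)$ both lie in $E$.
\end{itemize}

Both negative results use one model. Take $K$ disjoint closed intervals of Bernoulli parameters, with midpoints $p_i$. Put $p_i$ in $R_i$. In the $i$th interval take a strictly decreasing sequence converging to $p_i$, and assign its terms cyclically to the $R_j$ with $i\in A_j$. We call this the \emph{extremal model} of $E$. Its union $W$ is countable and compact, and
\begin{equation}\label{eq:extremal}
\cl{R_j}=R_j\cup\{p_i:i\in A_j\}.
\end{equation}
By Corollary~\ref{cor:pattern}, $E$ is controllable in this model.

For a standard design with tasks $(V_t^0,V_t^1;G_t^0,G_t^1)$, call $v\in\{0,1\}^T$ \emph{$j$-compatible} if $v_t=b$ whenever $R_j\subseteq G_t^b$.

\begin{lemma}\label{lem:compatible}
If a standard design certifies $E$ in the extremal model, then $g(v)\in A_j$ for every $j$-compatible $v$.
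\end{lemma}

\begin{proof}
Since $j\in A_j$, the set $R_j$ contains distinct points $x_1,x_2,\dots$ that are isolated in $W$. Let $m(n)\to\infty$ so slowly that, for all large $n$, the point $y_n=x_{m(n)}$ is at distance at least $n^{-1/4}$ from the rest of $W$. Let $B_n$ be the event that the sample mean is within $n^{-1/4}/2$ of $y_n$. By Hoeffding's inequality, for large $n$, the event $B_n$ has probability at least $1-2e^{-\sqrt n/2}$ under $y_n$, and at most $2e^{-\sqrt n/2}$ under every other member of $W$.

Take any solutions, and overwrite their answers by $v$ on $B_n$. Pointwise consistency is preserved, because a fixed member of $W$ equals $y_n$ for only finitely many $n$. Uniform control on $G_t^b$ is preserved as well. Away from $y_n$, error probabilities change by at most $2e^{-\sqrt n/2}$. If $y_n\in G_t^b$, then $R_j\subseteq G_t^b$, so $v_t=b$ and the error under $y_n$ does not increase.

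The new tests are therefore solutions. Under $y_n\in R_j$, their combination outputs $g(v)$ with probability tending to one. Hence $(g(v),j)\notin E$.
\end{proof}

\begin{theorem}\label{thm:standard}
Let $E$ be a pattern on $[K]$.
\begin{enumerate}
\item Standard designs are complete for $E$ if and only if $E$ is a Helly pattern.
\item Standard tree designs are complete for $E$ if and only if $E$ is decomposable.
\end{enumerate}
When completeness holds, the form of the design depends only on $E$. When it fails, it fails for a compact set of Bernoulli distributions.
\end{theorem}

\begin{proof}
For the two sufficiency claims, assume (P1) and (P2). If $A_j\cap A_k=\emptyset$, then every $N_i$ contains $R_j$ or $R_k$. So (P2) gives
\begin{equation}\label{eq:pair}
A_j\cap A_k=\emptyset\quad\Longrightarrow\quad\cl{R_j}\cap\cl{R_k}=\emptyset.
\end{equation}

\emph{Sufficiency in 1.} For each $j$, let $J_j=\{k:A_j\cap A_k=\emptyset\}$ and take the task $(R_j,R_{J_j};R_j,R_{J_j})$. It has a solution by \eqref{eq:task} and \eqref{eq:pair}. Answer $0$ eliminates the indices in $J_j$, and answer $1$ eliminates $j$. The sets $A_j$ of the indices that survive all $K$ tasks intersect pairwise. Let $\omega$ be their least common element, or $0$ if no index survives. The true index survives with probability tending to one uniformly on $W$, so $\omega$ controls $E$. Now apply Lemma~\ref{lem:fallback}.

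\emph{Necessity in 1.} Let a standard design certify $E$ in the extremal model, and let the sets $A_j$, $j\in J$, intersect pairwise. By \eqref{eq:extremal}, so do the closures $\cl{R_j}$, $j\in J$. By \eqref{eq:task}, no task has $R_j\subseteq G_t^0$ and $R_k\subseteq G_t^1$ with $j,k\in J$. So a single vector $v$ is $j$-compatible for all $j\in J$. Lemma~\ref{lem:compatible} gives $g(v)\in\bigcap_{j\in J}A_j$.

\emph{Sufficiency in 2.} Use the tree of (D1). At each node put $G^b=R_{I^b}$ if $I^{1-b}\times I^b\subseteq E$, and $G^b=\emptyset$ otherwise. By (P1), the sets $F^b=\bigcup_{i\in I^b}F_i$ satisfy the second part of \eqref{eq:task}. If both $G^b$ are nonempty, the first part follows from (D2) and \eqref{eq:pair}. Any solutions give a consistent test. An $(i,j)$-error with $(i,j)\in E$ requires a wrong answer at the node that separates $i$ from $j$, and by (D1) that answer is uniformly rare under $R_j$.

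\emph{Necessity in 2.} Let a standard tree design certify $E$ in the extremal model. Take $(i,j)\in E$ and the node with $i\in I^{1-b}$ and $j\in I^b$. Suppose that $G^b=\emptyset$ at this node. Let $v$ point towards $i$ at all ancestors of the leaf $i$, and towards $j$ at all remaining ancestors of the leaf $j$. Then $v$ is $j$-compatible and $g(v)=i\notin A_j$, contrary to Lemma~\ref{lem:compatible}.

Hence $G^b=R_{I^b}$. By \eqref{eq:task}, $p_{i'}\notin\cl{R_{j'}}$ for all $i'\in I^{1-b}$ and $j'\in I^b$. By \eqref{eq:extremal}, this means $I^{1-b}\times I^b\subseteq E$, which proves (D1). If also $(j,i)\in E$, then both sides of this task are uniformly controlled. So $\cl{R_i}\cap\cl{R_j}=\emptyset$, and \eqref{eq:extremal} gives $A_i\cap A_j=\emptyset$. This proves (D2).
\end{proof}

\subsection{Guidelines for Constructing Ternary Tests}

For $K=3$, condition (D1) says that for some $i$, row $i$ is empty or full and column $i$ is empty or full. Condition (D2) says that if $jk$ and $kj$ lie in $E$, then the row of the third verdict is nonempty. Three subsets of $\{0,1,2\}$ intersect pairwise without a common element only if they are the three two-element subsets. Since $j\in A_j$, this happens exactly for the two cyclic patterns. Table~\ref{tab} applies these criteria to all $64$ patterns.

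\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
Complete class & Patterns up to relabelling (number of labellings) & Total\\
\hline
Standard two-stage designs
 & $\emptyset$ (1),\ $\{01\}$ (6),\ $\{01,02\}$ (3),\ $\{10,20\}$ (3), & 32\\
 & $\{01,02,12\}$ (6),\ $\{01,10,02,20\}$ (3), &\\
 & $\{01,10,20,21\}$ (3),\ five cells (6),\ six cells (1) &\\
\hline
Standard designs, but not
 & $\{01,10\}$ (3),\ $\{01,12\}$ (6), & 30\\
standard two-stage designs
 & $\{01,10,02\}$ (6),\ $\{01,10,20\}$ (6), &\\
 & $\{01,10,02,12\}$ (3),\ $\{01,10,02,21\}$ (6) &\\
\hline
Neither & $\{01,12,20\}$ (2) & 2\\
\hline
\end{tabular}
\caption{The ternary patterns. General two-stage designs are complete for all of them.}\label{tab}
\end{table}

To construct a test, one first checks (P1) and (P2). For a pattern in the first group, the tree of (D1) prescribes two standard binary tests. For the other patterns, Lemma~\ref{lem:twostage} specifies the sets on which the two stages must be uniformly reliable. The eight column-wise patterns are in the first group. The two causal patterns of Section~\ref{sec:setup} are in the second.

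\section{Applications to Testing Causal Queries}

\subsection{Testing the Instrumental Variable (IV) Inequalities}

Let the instrument $Z$ be binary, let the treatment $X$ take finitely many values, and let the outcome $Y$ take values in a separable metric space with at least two points. Let $W$ contain all distributions of $(X,Y,Z)$. Put $p_z=P(Z=z)$ and, for Borel sets $B$,
\[
T_{x,B}(P)=p_1P(X=x,Y\in B,Z=0)+p_0P(X=x,Y\notin B,Z=1)-p_0p_1.
\]
When $p_0p_1>0$, the IV inequalities of \citet{Pearl} say that all $T_{x,B}(P)\le0$. Let $R_2=\{p_0p_1=0\}$. Let $R_0$ and $R_1$ consist of the remaining distributions that satisfy and violate the inequalities, respectively. For finite outcome spaces these are the hypotheses of \citet{BMBZ}, who control $\{10,02,12\}$. Their guarantee extends to general outcomes and cannot be improved.

\begin{proposition}
The pattern $\{10,02,12\}$ is controllable, and the other three cells are blocked.
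\end{proposition}

\begin{proof}
By approximation in measure, it suffices to let $B$ range over a countable algebra that generates the Borel sets. The functions $p_z$ and $T_{x,B}$ extend continuously to $\Omega$. So the conditions that define the $R_i$ define disjoint $F_\sigma$ sets $F_i\subseteq\Omega$. The set $\cl{R_2}\subseteq F_2$ misses $F_0$ and $F_1$. The set $\cl{R_0}$ misses $F_1$, since all $T_{x,B}\le0$ on it. This gives (P1), and (P2) holds because $N_2=\emptyset$.

Fix $x$ and $y\ne y'$. Let $X=x$ and $P(Z=1)=p$. Let $Y=y$ if $Z=0$. If $Z=1$, let $Y=y'$ with probability $t$ and $Y=y$ otherwise. For $0<p<1$, this distribution lies in $R_0$ if $t=0$ and in $R_1$ if $t>0$. For $p=0$ it lies in $R_2$. It depends continuously on $(p,t)$, so $01$, $20$ and $21$ are blocked.
\end{proof}

\subsection{Treatment Efficacy Comparison}

Let the treatment $X$ be binary, and let the outcome space $\cY$ be $\{0,1\}$ or $[0,1]$. The causal null hypothesis is $\mathbb E[Y\mid\mathrm{do}(X=1)]\ge c$, for a given $c\in(0,1)$. We impose positivity, so $W=\{P:0<P(X=1)<1\}$, which is not compact. The sharp bounds of \citet{Manski} on the interventional mean are $L=\mathbb E_P[XY]$ and $U=L+P(X=0)$. Within $W$, therefore,
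\[
R_0=\{L\ge c\},\qquad R_1=\{U<c\},\qquad R_2=\{L<c\le U\}.
\]

\begin{proposition}
A randomized test attaining $\alpha$ exists if and only if
\[
\alpha_{02}=\alpha_{21}=1\qquad\text{and}\qquad\alpha_{01}+\min(\alpha_{10},\alpha_{12})+\alpha_{20}\ge1.
\]
For $\cY=\{0,1\}$, non-randomized tests attain the same tables. For $\cY=[0,1]$, they attain exactly those of these tables in which one of the three summands equals $1$.
\end{proposition}

\begin{proof}
The functions $L\le U$ extend continuously to $\Omega$, and $L<U$ on $W$. The subsets
\[
F_0=\{L\ge c,\ U>c\},\qquad F_1=\{U<c\},\qquad F_2=\{L<c\le U\}
\]
of $\Omega$ are disjoint $F_\sigma$ supersets of the hypotheses. We have
\[
\cl{R_0}\subseteq\{L\ge c\},\qquad\cl{R_1}\subseteq\{U\le c\},\qquad\cl{R_2}\subseteq\{L\le c\le U\}.
\]
Hence $01$, $10$, $12$ and $20$ are not blocked.

For $0\le l\le u\le1$, let $P_{l,u}$ give masses $l$, $1-u$ and $u-l$ to $(X,Y)=(1,1)$, $(1,0)$ and $(0,0)$. It has $L=l$ and $U=u$, and it depends continuously on $(l,u)$. For $u>c$, the point $P_{c,u}\in R_0$ lies in $\cl{R_2}$. For $l<c$, the point $P_{l,c}\in R_2$ lies in $\cl{R_1}$. So $D=\{02,21\}$. The point $P_{c,c}$ lies in all three closures. In \eqref{eq:region}, the inequality for $J=\{0,1,2\}$ implies the others, and this gives the first claim.

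If $\cY=\{0,1\}$, the degenerate points are point masses. They have $(L,U)=(0,0)$, $(0,1)$ or $(1,1)$, so each lies in at most one closure and adds no constraint. If $\cY=[0,1]$, the point mass $\delta$ at $(1,c)$ is degenerate and has $L=U=c$. For $P\in R_j$ and $0<\varepsilon\le1$ we have $(1-\varepsilon)\delta+\varepsilon P\in R_j$. So $\{0,1,2\}\in\cN_0$, and Theorem~\ref{thm:region} gives the last claim.
\end{proof}

There are thus exactly three maximal controllable patterns: $\{10,12,20\}$, $\{01,10,12\}$ and $\{01,20\}$. The first is the one controlled by the test of \citet{BMBZ}. The second protects against both opposite conclusions. It cannot be obtained from their error tables, which would require a uniformly consistent test of $R_0$ against $R_1$. It is nevertheless easy to implement. With sample versions $\hat L,\hat U$ of the bounds and $\varepsilon_n=n^{-1/4}$, put
\[
\phi_n=\begin{cases}
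1&\text{if }\hat U<c-\varepsilon_n,\\
0&\text{if }\hat U>c+\varepsilon_n\text{ and }\hat L\ge c-\varepsilon_n,\\
2&\text{otherwise.}
\end{cases}
\]
Hoeffding's inequality shows that this test is consistent and controls $\{01,10,12\}$. Finally, any two of the errors $01$, $10$, $20$ can be controlled together, but the least common bound on all three is $1/3$. For $\cY=[0,1]$, that bound rises to $1$ if randomization is not allowed.

\section{Discussion}

For consistently testable hypotheses, the error tables attainable by randomized tests are determined by two finite objects, the blocked cells and the nerve. Under compactness the nerve imposes nothing further, so the errors can be examined one at a time. In general up to $K$ of them interact. Two binary stages remain complete for ternary testing, provided that uniform control may be required on sets other than the two sides of each binary test.

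Our results concern i.i.d.\ data and asymptotic error bounds. They do not say how many observations are needed to approach a given table, or whether a two-stage test needs more than an unrestricted one. The finiteness of the families of hypotheses and guarantees is also used in the proofs. These questions remain open.

\appendix
\section{Proofs of the Topological Propositions}\label{app}

We use the following standard fact \citep[Chapter II, Section 6]{Partha}. On a separable metric space there are continuous functions $f_l:\cX\to[0,1]$, $l\ge1$, such that
\[
d(P,Q)=\sum_l2^{-l}|P(f_l)-Q(f_l)|
\]
metrizes the weak topology on $\PX$. The same formula defines a continuous pseudometric on $\Omega$.

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
We first show that a setwise convergent sequence $P_k\to P$ converges in $\Omega$. Suppose inductively that $P_k^m\to P^m$ setwise, and let $B\subseteq\cX^{m+1}$ be measurable, with sections $B_x\subseteq\cX^m$. Then $h_k(x)=P_k^m(B_x)$ converges pointwise to $h(x)=P^m(B_x)$. By Egorov's theorem, the convergence is uniform on a set $A$ with $P(\cX\setminus A)<\varepsilon$. Therefore
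\[
|P_k^{m+1}(B)-P^{m+1}(B)|\le\sup_A|h_k-h|+P_k(\cX\setminus A)+|P_k(h)-P(h)|
\]
has upper limit at most $\varepsilon$. This completes the induction.

On $V$, the setwise topology is compact and the coarser weak topology is metrizable, so the two coincide. The inclusion of $V$ into $\Omega$ is thus sequentially continuous on a compact metrizable space. Being injective, it is a homeomorphism onto a closed set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
We may assume that $r\ge2$ and that all $H_s$ are nonempty. Suppose that the closures have no common point. For each $\mu$, choose $s(\mu)$ with $\mu\notin\cl{H_{s(\mu)}}$, and apply Lemma~\ref{lem:locate} with $O_\mu=\Omega\setminus\cl{H_{s(\mu)}}$. The events $B_s=\{s(\hat\mu_n)=s\}$ partition $\cX^n$, and $P^n(B_s)\le ae^{-cn}$ for $P\in H_s$. Mixtures as in the statement would give $1=\sum_sM_1(B_s)\le r(ae^{-cn}+\varepsilon)$. This is false for large $n$ and small $\varepsilon$.

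Conversely, suppose that for some $n$ and $\varepsilon$ no such mixtures exist. Let $\lambda$ be the dominating measure. The tuples $(M_s-M_1)_{s=2}^r$ form a convex subset of $L^1(\lambda^n)^{r-1}$ at positive distance from the origin. By the Hahn--Banach theorem, there are bounded measurable $h_s$ on $\cX^n$ with
\[
\sum_{s=2}^r\bigl(\mu_s(h_s)-\mu_1(h_s)\bigr)\ge1\qquad\text{whenever }\mu_s\in H_s\text{ for all }s.
\]
By continuity this persists for $\mu_s\in\cl{H_s}$. At a common point of the closures it would read $0\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T1}]
Cover $W$ by nonempty sets $Q_1,Q_2,\dots$ that are weakly closed relative to $W$, with each $Q_k$ contained in one hypothesis $R_{i(k)}$. Let $Z_k$ be the union of the $Q_l$ with $l<k$ and $i(l)\ne i(k)$, and of the $H_s$ with $e_{i(k)}\notin C_s$. With the convention $d(\mu,\emptyset)=\infty$, put
\[
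Y_k=\{\mu\in\Omega:d(\mu,Q_k)=0<d(\mu,Z_k)\}.
\]
This set is $F_\sigma$. It contains $Q_k$, because each point of $Q_k$ has positive distance from each of the finitely many sets that make up $Z_k$. It misses $\cl{H_s}$ whenever $e_{i(k)}\notin C_s$. It also misses $Y_l$ whenever $l<k$ and $i(l)\ne i(k)$, since $d(\cdot,Z_k)=0$ on $Y_l$. Hence the sets $F_i=\bigcup_{k:\,i(k)=i}Y_k$ satisfy (T1).

For the converse, the additional assumption and the first part of the proof of Proposition~\ref{prop:weak} show that the inclusion of $W$, with its weak topology, into $\Omega$ is continuous. So (T1) makes $R_i=F_i\cap W$ weakly $F_\sigma$ relative to $W$. A point of $R_i$ in the weak closure of $H_s$ lies in $F_i\cap\cl{H_s}$, which forces $e_i\in C_s$.
\end{proof}

\end{document}
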